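# LEAST FAVORABLE MEASURES FOR THE EXPECTED LOSS OF HEDGING IN INCOMPLETE AND CONSTRAINED MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent hedges an integrable discounted liability $C\ge 0$ so as to minimize

$$E\left[(C-X(T))^+\right]$$

in an Itô market with bounded coefficients and convex portfolio constraints. The optimal hedge is known to be a knock-out option triggered by an abstract dual variable. We ask whether this variable can be obtained from a probability measure, which is then least favorable for the agent. We prove that it can, with a density in $L^p$ for some $p>1$, under two conditions: $\log C$ has sub-Gaussian tails, and the Sharpe ratio available at unlimited leverage is bounded away from zero and has a nonrandom square integral. If moreover the constraint set is a subspace, the least favorable martingale measure is unique. The claim need not be continuous or have a finite superreplication cost. We also construct markets with no least favorable measure. In one, $C=1$ and the Sharpe ratio is arbitrarily close to a constant. In another, the coefficients are constant, $C$ is bounded, and $E\exp(|\log C|^\alpha)<\infty$ for all $0<\alpha<2$.

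**Key words.** expected loss, hedging, portfolio constraints, least favorable measure, strict local martingale

**AMS subject classifications.** Primary, 91G20, 91G10; Secondary, 93E20, 60G44

## 1. Introduction.

An agent who owes a random amount $C$ at time $T$, and whose capital $x$ is below its superreplication cost $C(0)$, has to accept the possibility of a loss. In a *complete* market the expected loss is minimized by the Neyman–Pearson rule: hedge $C$ where the density of the martingale measure is small, and give it up where that density is large; see Cvitanić and Karatzas (1999) and Föllmer and Leukert (2000). In an incomplete or constrained market there are many pricing measures. One would like to apply the same rule to a *least favorable* one, in the spirit of the fictitious completions of Karatzas, Lehoczky, Shreve, and Xu (1991) and Cvitanić and Karatzas (1992).

Cvitanić (2000), hereafter [C00], proved in his Theorem 3.12 that, for $C\in L^2$ with $C(0)<\infty$, there is an optimal terminal wealth of the form

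$$C\left(1_{\{\hat z\hat H<1\}}+\hat B\,1_{\{\hat z\hat H=1\}}\right),\qquad 0\le \hat B\le 1. \tag{1.1}$$

The variable $\hat H$ is an almost sure limit in an enlarged dual domain. Mass may be lost in this limit, and the theorem does not say whether $\hat H$ comes from a pricing measure.

Later work extended the duality to semimartingale markets, other loss functions, and general testing problems; see Cvitanić and Karatzas (2001), Pham (2002), Bouchard, Touzi, and Zeghal (2004), and Xu (2004). Larsen and Žitković (2013) and Leung, Song, and Yang (2013) show that countably additive measures suffice to compute the dual *value*, but their optimizers still lie in a closure. Rudloff (2007) describes the optimal test by a mixture of martingale measures. Rudloff and Karatzas (2010) obtain such mixtures under weak compactness, a property which the martingale densities of an incomplete Brownian market do not have.

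The same question has a long history in utility maximization. With continuous prices the dual optimizer is a local martingale (Larsen and Žitković (2007), Gu, Lin, and Yang (2016)), but it need not be a martingale (Kramkov and Schachermayer (1999)). With an unhedgeable endowment, countable additivity fails even in a model with constant coefficients (Larsen, Soner, and Žitković (2016)). The closest positive result is that of Kramkov and Weston (2016), who prove the martingale property under a Muckenhoupt condition. They work without a liability and with power bounds on ratios of marginal utilities. These bounds exclude our criterion, whose marginal utility takes only the values 0 and 1.

We first write $\hat H$ as the deflator of an auxiliary market, for any integrable $C$ and without assuming $C(0)<\infty$. This step uses known methods. Our main result is that the auxiliary market has a true pricing measure, with a density in some $L^p$, $p>1$, provided that

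$$\rho(\cdot)\ge \text{const}>0,\qquad \int_0^T\rho^2(t)\,dt\ \text{ is nonrandom},\qquad E\,e^{\varepsilon(\log C)^2}<\infty\ \text{ for some }\varepsilon>0. \tag{1.2}$$

Here $\rho$ is the largest Sharpe ratio among the positions that the constraints allow in unlimited size. Under (1.2) we also recover the dual variable on the knock-out event from the optimal wealth, and we prove uniqueness when the constraint set is a subspace. If $\rho\equiv0$, a least favorable measure exists for every integrable claim. With constant coefficients, therefore, one exists whenever $\log C$ has sub-Gaussian tails, for every constraint set allowed in [C00]. The method also covers calls, puts, and digital options on a correlated nontraded stock, in the two-stock model with constant coefficients. We know of no earlier results of this kind for the expected loss.

The nonrandom integral in (1.2) cannot be replaced by an almost nonrandom one, and the exponent 2 cannot be lowered in either tail. Counterexamples exist within the hypotheses of [C00]. In particular, dual attainment by a martingale measure, or by a mixture of them, does require an additional hypothesis.

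Section 2 describes the market, and section 3 sets up the duality. In section 4 we show that the optimal wealth and the optimal dual process stay close to an explicit curve, and we use this to prove the main result, Theorem 4.6. The counterexamples are in section 5.

## 2. The market model.

We use the model of [C00]. Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\{\mathcal F(t)\}_{0\le t\le T}$, and write $E_t$, $P_t$ for conditioning on $\mathcal F(t)$. The bank account and the stocks satisfy

$$dS_0=S_0\,r\,dt,\qquad dS_i=S_i\Big[b_i\,dt+\sum_{j=1}^d\sigma_{ij}\,dW^j\Big],$$

where $r,b,\sigma,\sigma^{-1}$ are bounded and progressively measurable. Put $\theta_0:=\sigma^{-1}(b-r\mathbf 1)$. *All wealth processes and claims below are discounted by $S_0$.*

Portfolio proportions must lie in a closed convex set $K\subset\mathbb R^d$ containing the origin. Let

$$\delta(\nu):=\sup_{\pi\in K}(-\pi'\nu)\ge0,\qquad \tilde K:=\{\nu:\delta(\nu)<\infty\}.$$

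As in [C00], we assume that $\delta$ is continuous on $\tilde K$. Continuity at the origin and homogeneity give

$$\delta(\nu)\le \text{const}\cdot|\nu|,\qquad \nu\in\tilde K. \tag{2.1}$$

Since $\delta$ is lower semicontinuous, the cone $\tilde K$ is then closed. An incomplete market corresponds to a subspace $K$; in that case $\tilde K=K^\perp$ and $\delta=0$ on $\tilde K$.

DEFINITION 2.1. *The set $\mathcal X(x)$ of wealth processes consists of the continuous adapted processes $X\ge0$ with*

$$dX=X\pi'\sigma\,(dW+\theta_0\,dt),\qquad X(0)=x,$$

*for a progressively measurable $K$-valued portfolio $\pi$ such that $\int_0^T|X\pi|^2dt<\infty$ a.s.*

Integrability is imposed on the amounts $X\pi$, so that wealth can reach zero by trading. We omit the consumption allowed in [C00]. Leaving the consumed money in the bank increases wealth and keeps the proportions in $K$.

Let $\mathcal D$ be the set of bounded progressively measurable $\tilde K$-valued processes. Let $\mathcal D^*\supset\mathcal D$ consist of the progressively measurable $\tilde K$-valued $\nu$ for which $t\mapsto\int_0^t|\nu|^2du$ is continuous as a map into $[0,\infty]$. For $\nu\in\mathcal D^*$ put $\theta_\nu:=\theta_0+\sigma^{-1}\nu$ and

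$$Z_\nu(t):=\exp\Big[-\int_0^t\theta_\nu'\,dW-\frac12\int_0^t|\theta_\nu|^2du\Big],\qquad H_\nu(t):=e^{-\int_0^t\delta(\nu)du}Z_\nu(t).$$

Both processes tend to zero if $\int|\nu|^2du$ explodes, and we keep them at zero afterwards. Then $Z_\nu$ is a continuous local martingale. When it is a martingale, we define a probability measure by $dP_\nu:=Z_\nu(T)\,dP$. For $X\in\mathcal X(x)$, Itô's rule gives

$$d(H_\nu X)=H_\nu X\,(\sigma'\pi-\theta_\nu)'dW-H_\nu X\,[\delta(\nu)+\pi'\nu]\,dt, \tag{2.2}$$

so $H_\nu X$ is a supermartingale. We need the following converse, recalled in [C00, Theorem 3.2]; see also Karatzas and Shreve (1998, section 5.6).

THEOREM 2.2 (Cvitanić and Karatzas (1993)). *If $\xi\ge0$ is $\mathcal F(T)$-measurable and $\sup_{\nu\in\mathcal D}E[H_\nu(T)\xi]\le x<\infty$, then $X(T)\ge\xi$ for some $X\in\mathcal X(x)$.*

Finally, let $\theta_*(t)$ be the point of smallest norm in $\theta_0(t)+\sigma^{-1}(t)\tilde K$. Thus $\theta_*=\theta_{\nu_*}$ for some $\nu_*\in\mathcal D$. Define

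$$\rho:=|\theta_*|,\qquad \pi_*:=(\sigma')^{-1}\theta_*,\qquad R(t):=\int_0^t\theta_*'\,dW,\qquad s(t):=\Big(\int_t^T\rho^2du\Big)^{1/2}.$$

Minimality gives $\pi_*'\nu\ge0$ for all $\nu\in\tilde K$, with equality at $\nu_*$. Since $K=\{\pi:\delta(\nu)+\pi'\nu\ge0\ \text{for all }\nu\in\tilde K\}$, every nonnegative multiple of $\pi_*$ lies in $K$. Also $\theta_*'\theta_0=\rho^2$. Hence the amounts $\psi\pi_*$, with $\psi\ge0$, respect the constraints and produce the gains

$$\psi\,(dR+\rho^2dt). \tag{2.3}$$

If $K$ is a subspace, $\rho$ is the maximal Sharpe ratio of the traded assets. If $K$ is bounded, $\rho\equiv0$.

## 3. The minimization problem and its dual.

Fix an $\mathcal F(T)$-measurable claim $C\ge0$ with $E[C]<\infty$, and an initial capital

$$0<x<C(0):=\sup_{\nu\in\mathcal D}E[H_\nu(T)C]\le\infty.$$

The minimal expected loss, and its counterpart in the auxiliary market indexed by $\nu\in\mathcal D^*$, are

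$$V(x):=\inf_{X\in\mathcal X(x)}E(C-X(T))^+,\qquad V_\nu(x):=\inf\big\{E(C-\xi)^+:\ \xi\ge0,\ E[H_\nu(T)\xi]\le x\big\}.$$

For $c,y,h\ge0$ we have

$$(c-y)^+\ge c\,(h\wedge1)-hy. \tag{3.1}$$

Equality holds exactly in the following cases: $h>1$ and $y=0$; $h=1$ and $y\le c$; $0<h<1$ and $y=c$; $h=0$ and $y\ge c$. By (3.1) and (2.2), for $z\ge0$,

$$J(z,\nu):=E\big[C\,(zH_\nu(T)\wedge1)\big]-xz\ \le\ V_\nu(x)\ \le\ V(x). \tag{3.2}$$

DEFINITION 3.1. *A pair $(z,\nu)\in[0,\infty)\times\mathcal D^*$ is dual optimal if $J(z,\nu)=V(x)$. If $Z_\nu$ is a martingale and $V_\nu(x)=V(x)$, we call $P_\nu$ a least favorable measure.*

Since $x>0$, the Lagrange multiplier rule gives $V_\nu(x)=\max_{z\ge0}J(z,\nu)$. So $P_\nu$ is least favorable if and only if $(z,\nu)$ is dual optimal for some $z$.

The dual domain of [C00] is, apart from a restriction to $\{C>0\}$, the set

$$\mathcal H:=\{H\ge0:\ E[HX(T)]\le1\ \text{ for all }X\in\mathcal X(1)\}.$$

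It contains $H_\nu(T)$ for every $\nu\in\mathcal D^*$. The next lemma adapts an argument used by Karatzas and Žitković (2003) and Larsen and Žitković (2007).

LEMMA 3.2. *For every $H\in\mathcal H$ there is $\nu\in\mathcal D^*$ with $H\le H_\nu(T)$.*

*Proof.* For a bounded portfolio $\pi$, let $X^\pi>0$ be its wealth process started at 1. Set

$$Y(t):=\operatorname*{ess\,sup}_{\pi\text{ bounded}}E_t\big[HX^\pi(T)/X^\pi(t)\big].$$

Portfolios can be switched at time $t$ on any event of $\mathcal F(t)$. The family on the right is therefore directed upwards, and $YX^\pi$ is a supermartingale for each bounded $\pi$. Moreover $Y(0)\le1$ and $Y(T)=H$. Taking right limits along the rationals preserves these properties, so we may assume that $Y$ is right-continuous with left limits.

Write $dY=\psi'dW-dA$, with $A$ predictable and nondecreasing. For constant $\pi\in K$, the finite variation part of $YX^\pi$ is nonincreasing, that is,

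$$dA\ge\pi'\sigma(Y\theta_0+\psi)\,dt.$$

Let $\zeta_n:=\inf\{t:Y(t)\le1/n\}\wedge T$. Put $\nu:=-\sigma(\theta_0+\psi/Y)$ before $\lim_n\zeta_n$, and $\nu:=0$ afterwards. Letting $\pi$ run through a countable dense subset of $K$, we get $dA\ge Y\delta(\nu)\,dt$; in particular $\nu\in\tilde K$ a.e. Since $\int_0^{\zeta_n}|\nu|^2dt<\infty$ for all $n$, we have $\nu\in\mathcal D^*$.

On $[0,\zeta_n]$ we have $\psi=-Y\theta_\nu$ a.e., and so

$$d(Y/H_\nu)=-\big(dA-Y\delta(\nu)\,dt\big)/H_\nu\le0.$$

On $\{H>0\}$ the paths of the supermartingale $Y$ are bounded away from zero, so $\zeta_n=T$ for large $n$. Thus $H\le H_\nu(T)$. □

If $K$ is a subspace, the lemma shows that every martingale measure $Q\ll P$ for the traded assets is some $P_\nu$. Indeed, $dQ/dP\le Z_\nu(T)$, and taking expectations forces equality.

PROPOSITION 3.3. *There exist an optimal $X\in\mathcal X(x)$ and a dual optimal pair $(z,\nu)$. For any such $X$ and $(z,\nu)$ we have $z>0$, and $Y:=zH_\nu$ satisfies*

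$$Y(T)\ge1\text{ on }\{X(T)<C\},\quad Y(T)\le1\text{ on }\{X(T)>0\},\quad X(T)Y(T)\le X(T)\wedge C, \tag{3.3}$$

$$XY\text{ is a martingale},\qquad \delta(\nu)+\pi'\nu=0\ \text{ a.e. on }\{XY>0\}. \tag{3.4}$$

*Proof.* Let $\mathcal G$ be the convex cone $\{(z,zH):z\ge0,\ H\in\mathcal H\}$, and let $\mathcal G_0$ consist of its elements $(z,h)$ with $h$ bounded. For $\varphi$ in the weak\* compact set $\{0\le\varphi\le1\}\subset L^\infty$, put

$$f(\varphi;z,h):=E[C(1-\varphi)+hC\varphi]-xz,\qquad (z,h)\in\mathcal G_0.$$

If $C\varphi\le X(T)$ for some $X\in\mathcal X(x)$, the supremum of $f$ over $\mathcal G_0$ is $E[C(1-\varphi)]$. Otherwise Theorem 2.2 gives $\nu$ and $n$ with $E[(H_\nu(T)\wedge n)C\varphi]>x$, and the supremum is infinite.

The function $f$ is affine in $\varphi$ and in $(z,h)$, and weak\* continuous in $\varphi$. The minimax theorem of Fan (1953) yields

$$V(x)=\min_\varphi\sup_{\mathcal G_0}f=\sup_{\mathcal G_0}\big(E[C(h\wedge1)]-xz\big).$$

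In particular $V(x)$ is attained, and $V(x)>0$ because $x<C(0)$.

Along a maximizing sequence $(z_n,h_n)$ the numbers $z_n\ge E[h_n]$ are bounded. By the theorem of Komlós (1967), the Cesàro means of a subsequence converge a.s. The limit $(z,h)$ lies in $\mathcal G$ by Fatou's lemma. Concavity and dominated convergence give $E[C(h\wedge1)]-xz\ge V(x)$. Lemma 3.2 and (3.2) now provide a dual optimal pair.

Every such pair has $z>0$, since $V(x)>0$. Equality in (3.2) means that (3.1) is an equality at $(C,X(T),Y(T))$ and that $E[X(T)Y(T)]=xz$. The first fact gives (3.3). The second, together with (2.2), gives (3.4). □

## 4. Existence of a least favorable measure.

We consider two alternative hypotheses. The first is elementary to handle, and most of this section concerns the second.

*Assumption* 4.1. There are $\mu\in\mathcal D$ and a constant $c>0$ such that $H_\mu(T)\ge c$ on $\{C>0\}$.

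If $\rho\equiv0$, this holds for every claim, with $\mu=\nu_*$.

*Assumption* 4.2. (a) The number $s_0:=s(0)$ is nonrandom, and $s(t)\ge c\,(T-t)$ on $[0,T]$ for a constant $c>0$.

(b) $C>0$ a.s., and $E\exp(\varepsilon(\log C)^2)<\infty$ for some $\varepsilon>0$.

Assumption 4.2 follows from (1.2). A nonrandom $s_0$ is the condition of a deterministic total mean-variance tradeoff, familiar from quadratic hedging; see Pham, Rheinländer, and Schweizer (1998). Volatilities and interest rates may be random.

Fix an optimal $X$ and a dual optimal $(z,\nu)$, and let $Y=zH_\nu$. Under Assumption 4.2, put

$$M(t):=E_t\exp(\varepsilon(\log C)^2).$$

We begin by comparing $X(t)$ with a function of $Y(t)$. For utility functions, a comparison of this type underlies the work of Kramkov and Weston (2016). In our problem there is no such relation at time $T$, and the one at earlier times comes from the remaining investment opportunities.

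LEMMA 4.3. *Under Assumption 4.2 there is a constant $k\ge 2$ with the following property. Almost surely, for all $t<T$ and $m>k$ such that $m^2s(t)>1$ and $M(t)<e^{2s_0m}$,*

$$Y(t)\ge e^{s(t)m}\ \Longrightarrow\ X(t)\le e^{-m^2/2+km}, \tag{4.1}$$

$$Y(t)\le e^{s(t)m}\ \Longrightarrow\ X(t)\ge e^{-m^2/2-km}. \tag{4.2}$$

*Proof.* By continuity it suffices to treat fixed rational $t$ and $m$. Write $s=s(t)$. Below, "large" means larger than a nonrandom constant independent of $t$.

By Assumption 4.2(a), $s^2=s_0^2-\langle R\rangle(t)$ is $\mathcal F(t)$-measurable. The bounded martingales $\exp(iuR+u^2\langle R\rangle/2)$, $u\in\mathbb R$, then show that

$$G:=(R(T)-R(t))/s$$

is standard normal given $\mathcal F(t)$. Let $H:=H_{\nu_*}(T)/H_{\nu_*}(t)$. Since $\delta(\nu_*)$ is bounded and $T-t\le s/c$, there is a constant $k_0\ge0$ such that

$$H\ge e^{-s(G+k_0)},\qquad E_t[HX(T)]\le X(t). \tag{4.3}$$

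*Proof of* (4.1). Put $y:=e^{s(m-1)}$ and $a:=m-1-k_0$, which is positive for large $m$. By (3.3) and (4.3),

$$X(T)Y(T)\le X(T)\wedge C\le yHX(T)+C(1-yH)^+\le yHX(T)+sC(G-a)^+.$$

Take conditional expectations and use (3.4). Since $Y(t)-y\ge y(e^s-1)\ge s$, we get

$$X(t)\le E_t[C(G-a)^+].$$

The inequality $m\log C\le\varepsilon(\log C)^2+m^2/(4\varepsilon)$ gives

$$E_t[C^m]\le M(t)\,e^{m^2/(4\varepsilon)}. \tag{4.4}$$

For $m':=m/(m-1)\le2$ we have $E[((G-a)^+)^{m'}]\le e^{-a^2/2}E[(G^+)^{m'}]\le e^{-a^2/2}$. Hölder's inequality now yields

$$\log X(t)\le2s_0+\frac m{4\varepsilon}-\frac{a^2}2\Big(1-\frac1m\Big)\le-\frac{m^2}2+km$$

for a suitable $k$.

*Proof of* (4.2). Let $\bar\Phi$ be the standard normal tail function, and $q:=\bar\Phi(m+1)$. We shall use the bound $\bar\Phi(a+u)\le e^{-au}\bar\Phi(a)$ for $u\ge0$. Consider

$$\tilde X(u):=\bar\Phi\Big(\frac{R(t)+(m+1)s(t)-R(u)}{s(u)}+s(u)\Big),\qquad t\le u<T.$$

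By Itô's rule, $d\tilde X$ has the form (2.3) with $\psi>0$. Thus $\tilde X$ is a bounded wealth process on $[t,T]$, ending at $1_{\{G>m+1\}}$, and $Y\tilde X$ is a supermartingale there. Using (3.3),

$$e^{-s}q\ \ge\ Y(t)\,\bar\Phi(m+1+s)\ \ge\ E_t\big[Y(T)1_{\{G>m+1\}}\big]\ \ge\ P_t\big(G>m+1,\ X(T)<C\big).$$

Since $s>m^{-2}$, it follows that

$$P_t\big(G>m+1,\ X(T)\ge C\big)\ge(1-e^{-s})\,q\ge q/(2m^2).$$

Put $\gamma:=e^{-m/\sqrt\varepsilon}$. Markov's inequality gives $P_t(C<\gamma)\le e^{2s_0m-m^2}$. For large $m$ we have $q\ge e^{-m^2/2-3m}$, and therefore

$$P_t(G>m+1,\ C<\gamma)\le q/(8m^2). \tag{4.5}$$

Also $P_t(G>m+2)\le e^{-m-1}q\le q/(8m^2)$ for large $m$. Hence the event $\{G\le m+2,\ X(T)\ge\gamma\}$ has conditional probability at least $q/(4m^2)$. By (4.3),

$$X(t)\ge\gamma\,e^{-s_0(m+2+k_0)}\,q/(4m^2),$$

which gives (4.2) after increasing $k$. □

When $Y$ is large, the lemma ties $(\log Y)/s$ to $\sqrt{2\log(1/X)}$ up to a bounded error. We show next that this limits the volatility of $Y$.

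PROPOSITION 4.4. *Under Assumption 4.2, $E[\max_{t\le T}Y(t)^p]<\infty$ for some $p>1$.*

*Proof.* *Step* 1: *localization.* Define the constants

$$\kappa:=2k,\qquad\lambda:=2s_0+6,\qquad\Gamma:=e^{2\lambda\kappa},\qquad\eta:=e^{-\Gamma s_0}(1+s_0\Gamma)^{-2}.$$

For a large real number $n>\log z$ put, with $\inf\emptyset=\infty$,

$$\tau_n:=\inf\{t:Y(t)\ge e^n\},\qquad\zeta:=\inf\{t\ge\tau_n:\ Y(t)\le e^{n/2}\ \text{ or }\ M(t)\ge Y(t)^2\}.$$

On $[\tau_n,\zeta\wedge T)$ let $\ell:=\log Y$ and $m:=\ell/s\ge n/(2s_0)$. There $m^2s=m\ell>1$ and $M<e^{2s_0m}$, so both (4.1) and (4.2) apply. For large $n$ it follows that $0<X<1$, and that $\xi:=\sqrt{2\log(1/X)}$ satisfies $|\xi^2-m^2|\le2km$. Hence, on this interval,

$$D:=m-\xi\in[-\kappa,\kappa],\qquad\xi\ge\lambda+3. \tag{4.6}$$

*Step* 2: *a supermartingale.* We work on $[\tau_n,\zeta\wedge T)$ and put $dW_\nu:=dW+\theta_\nu\,dt$. For an Itô process $U$, write $dU=v'dW_\nu+\mathcal LU\,dt$. This is only notation; no change of measure is made. Let

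$$\alpha:=\theta_\nu/s,\qquad\beta:=\sigma'\pi/\xi,\qquad\delta:=\delta(\nu),\qquad \dot s:=-\rho^2/(2s).$$

By (3.4), $dX/X=\pi'\sigma\,dW_\nu+\delta\,dt$. Itô's rule gives

$$\begin{aligned}
d\ell&=-s\alpha'dW_\nu+\big(\tfrac12s^2|\alpha|^2-\delta\big)dt,\\
dm&=-\alpha'dW_\nu+\big(\tfrac12s|\alpha|^2-\delta/s+m|\dot s|/s\big)dt,\\
d\xi&=-\beta'dW_\nu+\big(\tfrac12(\xi-1/\xi)|\beta|^2-\delta/\xi\big)dt.
\end{aligned}$$

Since $\xi\ge s\vee1$ and $\delta\ge0$,

$$\mathcal LD\le\tfrac12s_0|\alpha|^2-\tfrac12(\xi-1)|\beta|^2+m|\dot s|/s.$$

Let $g(y):=(\Gamma-e^{\lambda(\kappa-y)})/\lambda$. On $[-\kappa,\kappa]$ we have $0\le g\le\Gamma$, $1\le g'\le\Gamma$, and $g''=-\lambda g'$. From (4.6) and $|\alpha-\beta|^2\ge\frac12|\alpha|^2-|\beta|^2$ we obtain

$$\mathcal L\,g(D)=g'(D)\Big[\mathcal LD-\frac\lambda2|\alpha-\beta|^2\Big]\le-\frac32|\alpha|^2-|\beta|^2+\Gamma\,\frac{m|\dot s|}s.$$

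Put $F:=\ell+s^2g(D)\ge\ell$ and $w:=s^2(|\alpha|^2+|\beta|^2)$. As $s$ is nonincreasing,

$$\mathcal LF\le-w+\Gamma|\dot s|F.$$

The diffusion coefficient of $F$ is $-s\alpha-s^2g'(D)(\alpha-\beta)$, whose squared norm is at most $2(1+s_0\Gamma)^2w$.

Now take $U:=\eta\,e^{\Gamma s}F$, with diffusion coefficient $v$. By the choice of $\eta$,

$$\mathcal LU+\tfrac12|v|^2\le\eta\,e^{\Gamma s}w\,\big[-1+\eta\,e^{\Gamma s}(1+s_0\Gamma)^2\big]\le0.$$

The drift of $Ye^U$ under $P$ equals $Ye^U\big[\mathcal LU+\frac12|v|^2-\delta\big]$. Thus $Ye^U$ is a positive local supermartingale on our interval.

*Step* 3: *the tail estimate.* Let $N:=2e^{\Gamma s_0}n$. On $\{\tau_n<\zeta\wedge T\}$ we have $U(\tau_n)\le\eta N/2+\text{const}$. On $\{\tau_N<\zeta\wedge T\}$ we have $U(\tau_N)\ge\eta N$. Stop $Ye^U$ at $\tau_N\wedge\zeta\wedge t$ and let $t\uparrow T$. Since $e^nP(\tau_n<T)\le z$, we get

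$$e^{(1+\eta)N}P(\tau_N<\zeta\wedge T)\le\text{const}\cdot e^{\eta N/2}. \tag{4.7}$$

On $\{\zeta<T\}$ we have $Y(\zeta)\ge e^{n/2}$ by continuity. So either $Y(\zeta)=e^{n/2}$, or $Y(\zeta)\le e^{-n/2}M(\zeta)$. Optional sampling for $Y$ and $M$ gives

$$e^NP(\zeta\le\tau_N<T)\le E\big[Y(\zeta)1_{\{\zeta<T\}}\big]\le(z+M(0))\,e^{-n/2}. \tag{4.8}$$

As $n$ is a fixed fraction of $N$, (4.7) and (4.8) imply

$$P\big(\max_tY(t)>e^N\big)\le\text{const}\cdot e^{-(1+\eta_1)N}$$

for some $\eta_1>0$ and all large $N$. □

When $\delta(\nu)$ does not vanish, we still have to pass from $H_\nu$ to $Z_\nu$.

LEMMA 4.5. *If $\nu\in\mathcal D^*$ and $\max_tH_\nu(t)\in L^p$ for some $p>1$, then $\max_tZ_\nu(t)\in L^{p_1}$ for some $p_1>1$. In particular, $Z_\nu$ is a martingale.*

*Proof.* Let $p'$ be the conjugate exponent and $a:=1/(16p')$. The stochastic exponential $L$ of $-\frac12\int\theta_\nu'dW$ is a nonnegative local martingale, so $E[\max L^{1/2}]\le2$. While $Z_\nu>0$,

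$$L=Z_\nu^{1/2}\exp\Big(\frac18\int_0^\cdot|\theta_\nu|^2dt\Big).$$

By (2.1), $\delta(\nu)\le a|\theta_\nu|^2+\text{const}$. Hence $Z_\nu\le\text{const}\cdot H_\nu\,(L/Z_\nu^{1/2})^{8a}$, that is,

$$Z_\nu^{1+4a}\le\text{const}\cdot H_\nu\,L^{1/(2p')}.$$

Hölder's inequality completes the proof, with $p_1=1+4a$. □

We can now state our main result.

THEOREM 4.6. *In the market of section 2, let $C\ge0$ be integrable and $0<x<C(0)\le\infty$.*

(i) *There exist an optimal wealth process $\hat X$, with portfolio $\hat\pi$, and a dual optimal pair $(\hat z,\hat\nu)\in(0,\infty)\times\mathcal D^*$. For any such choice, with $\hat H:=H_{\hat\nu}(T)$,*

$$\hat X(T)\wedge C=C\left(1_{\{\hat z\hat H<1\}}+\hat B\,1_{\{\hat z\hat H=1\}}\right) \tag{4.9}$$

*for a random variable $0\le\hat B\le1$, and $\delta(\hat\nu)+\hat\pi'\hat\nu=0$ a.e. on $\{\hat XH_{\hat\nu}>0\}$.*

(ii) *Under Assumption 4.1 the dual optimal pair can be chosen so that*

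$$E\Big[\max_{0\le t\le T}Z_{\hat\nu}(t)^p\Big]<\infty\quad\text{for some }p>1. \tag{4.10}$$

*Then $P_{\hat\nu}$ is a least favorable measure.*

(iii) *Under Assumption 4.2 every dual optimal pair satisfies (4.10), so that $P_{\hat\nu}$ is a least favorable measure. Moreover, for every optimal $\hat X$,*

$$\hat z\hat H\vee1=\exp\Big(\lim_{t\uparrow T}\ s(t)\sqrt{2\log^+\big(1/\hat X(t)\big)}\Big)\quad\text{a.s.} \tag{4.11}$$

(iv) *Under Assumption 4.2, if $K$ is a subspace, then $\hat z$ and the least favorable martingale measure are unique.*

*Proof.* Part (i) is Proposition 3.3.

(ii) Start from a dual optimal pair $(z,\nu)$. Let $a:=\max(z,1/c)$ and

$$\tau:=\inf\{t:zH_\nu(t)\ge aH_\mu(t)\}\wedge T.$$

Put $\hat\nu:=\nu$ up to $\tau$ and $\hat\nu:=\mu$ afterwards. Then $zH_{\hat\nu}\le aH_\mu$, so Lemma 4.5 gives (4.10). On $\{\tau=T\}$ the terminal value is unchanged. On $\{\tau<T,\ C>0\}$ we have $zH_{\hat\nu}(T)=aH_\mu(T)\ge1$. Therefore $J(z,\hat\nu)\ge J(z,\nu)$, and $(z,\hat\nu)$ is dual optimal.

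(iii) Proposition 4.4 and Lemma 4.5 give (4.10). For $a>0$, the choice $m=a/s(t)$ meets the conditions of Lemma 4.3 for all $t$ close enough to $T$, because $s(t)\to0$ and $M$ has bounded paths. If $\hat z\hat H>e^a$, then (4.1) gives, for $t$ near $T$,

$$2s(t)^2\log(1/\hat X(t))\ge a^2-2ka\,s(t).$$

If $\hat z\hat H<e^a$, then (4.2) bounds the same quantity above by $a^2+2ka\,s(t)$. Since $a>0$ is arbitrary, (4.11) follows.

(iv) Let $Y_1,Y_2$ correspond to two dual optimal pairs, and put $\Delta:=Y_1-Y_2$. Both processes are martingales, by (iii) and because $\delta=0$. Applying (4.11) with the same $\hat X$ gives $Y_1(T)\vee1=Y_2(T)\vee1$. Thus $|\Delta(T)|\le1$, and so $|\Delta|\le1$ throughout.

For $a>0$ the portfolio $-a\pi_*$ lies in $K$. Let $X_a$ be its wealth process started at 1. By (2.2), $X_a\Delta$ is a local martingale, and it is dominated by $\max X_a\in L^1$. Hence

$$|\Delta(t)|\le E_t[X_a(T)]/X_a(t)=e^{-a\,s(t)^2}.$$

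Letting $a\to\infty$, we get $\Delta=0$ on $[0,T)$, and then at $T$ by continuity. □

Consuming the surplus $(\hat X(T)-C)^+$ at time $T$ turns (4.9) into (1.1). On the knock-out event $\{\hat X(T)=0\}$, the optimality conditions (3.3) say only that $\hat z\hat H\ge1$. Formula (4.11) gives its value there.

Claims that vanish with positive probability violate Assumption 4.2(b). The usual options can nevertheless be treated.

*Example* 4.7. Let $d=2$ and $K=\mathbb R\times\{0\}$. Suppose that the coefficients are constant and that the two stocks have nonzero correlation. Let $C$ be a discounted European call, put, or digital option on the nontraded stock $S_2$, with a positive strike. *Then for every $0<x<C(0)$ there is a least favorable martingale measure satisfying* (4.10).

To see this, let $v$ be plus or minus the second row of $\sigma$, with the sign chosen so that $\{C>0\}=\{v'W(T)>c_0\}$ a.s. for a constant $c_0$. There is a constant $c_1>0$ with $C\ge c_1$ on $\{v'W(T)\ge c_0+1\}$. If $\rho=0$, Theorem 4.6(ii) applies. Otherwise $\theta_*$ is a nonzero multiple of the first row of $\sigma$, so $v'\theta_*\ne0$.

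Suppose $v'\theta_*<0$. The line $\theta_0+\sigma^{-1}\tilde K=\{\theta:\theta_*'\theta=\rho^2\}$ then contains a point $\theta_\mu=-av$ with $a>0$. The variable $H_\mu(T)$ is a constant multiple of $e^{av'W(T)}$, so Assumption 4.1 holds.

Suppose $v'\theta_*>0$. For small $\varepsilon>0$, redefine

$$M(t):=E_t\exp\Big(\varepsilon\big(\log^+C+\max_{u\le T}|W(u)|\big)^2\Big).$$

The tails of $C$ entered Lemma 4.3 only through (4.4), which still holds, and (4.5). Proposition 4.4 uses the lemma only when $sm$ is large and $M(t)<e^{2sm}$, so it suffices to check (4.5) in that case. There $|W(t)|^2\le2sm/\varepsilon$.

Write $v'W=aR+R^\perp$, where $a>0$ and $R^\perp$ is a multiple of a Brownian motion independent of $R$. On $\{G>m+1\}$, for large $sm$,

$$v'W(T)\ge c_0+1+\tfrac12asm+R^\perp(T)-R^\perp(t).$$

Since $s=\rho\sqrt{T-t}$, independence gives $P_t(G>m+1,\ C<c_1)\le q\,e^{-c_2m^2}$ for a constant $c_2>0$. This implies (4.5) for large $m$. The proof of Proposition 4.4 and Lemma 4.5 now give (4.10).

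*Remark* 4.8. (i) Suppose that $K$ is a cone constraining the invested amounts, and that discounted wealth may fall to $-a$ for a constant $a>0$, as in section 4 of [C00]. This is our problem with data $(x+a,C+a)$. Assumption 4.2(b) then holds for every claim $C\ge0$ bounded by a polynomial in the running maxima of the stock prices.

(ii) A least favorable measure need not be equivalent to $P$, as Example 3.13 of [C00] shows.

## 5. Markets without a least favorable measure.

We now test the two parts of Assumption 4.2. Throughout this section $d=2$, $r=0$, $b_2=0$, $\sigma$ is the identity matrix, and $K=\mathbb R\times\{0\}$. Thus $\rho=|b_1|$.

THEOREM 5.1. *In each of the following cases there exist a horizon $T$, a drift $b_1$ and an integrable claim $C$ with the stated properties, and a capital $x\in(0,C(0))$, for which no least favorable measure exists.*

(a) *$C=1$ and $|b_1(\cdot)-1|\le\varepsilon$, where $\varepsilon\in(0,1/2)$ is given in advance.*

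(b) *$b_1\equiv1$, $0<C\le1$, and $E\exp(|\log C|^\alpha)<\infty$ for all $0<\alpha<2$.*

(c) *$b_1\equiv1$, $C\ge1$, and $E\exp(|\log C|^\alpha)<\infty$ for all $0<\alpha<2$.*

(d) *$b_1\equiv1$, and $C$ is the indicator of an event.*

*Proof.* As in the examples of Kramkov and Schachermayer (1999) and Kramkov and Weston (2016), we choose the optimizers first and fit the data to them. We build $X$ and $Y$ up to a stopping time $\tau$ by which $Y$ has lost mass, and continue with a complete-market hedge.

*Step* 1: *before $\tau$.* Let $Z(t):=e^{-W^1(t)-t/2}$, $dQ:=Z(T)\,dP$, and $\tilde W(t):=W^1(t)+t$. Then $(\tilde W,W^2)$ is a $Q$-Brownian motion. Fix a large integer $n_0$. For $n\ge n_0$ put

$$t_n:=2^{-n_0}-2^{-n},\qquad t_\infty:=2^{-n_0},\qquad T:=1+t_\infty,\qquad x_n:=\exp\big(-n^2/2+\iota\,n\log^2n\big),$$

where $\iota=1$ in case (c) and $\iota=-1$ otherwise. Set $x:=x_{n_0}$ and $z:=e^{n_0}$.

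Let $a_n$ be a function of $\tilde W(t_{n+1})-\tilde W(t_n)$ with the two values $x_{n+1}/x_n$ and $n^2$. Let $c_n$ be a function of $W^2(t_{n+1})-W^2(t_n)$ with the two values $e$ and $n^{-2}$. Choose both to have $Q$-mean one. For $t<t_\infty$ define

$$X(t):=x\prod_{n\ge n_0}E^Q_t[a_n],\qquad L(t):=\prod_{n\ge n_0}E^Q_t[c_n],\qquad Y:=zZL.$$

Here $X$ is a stochastic integral with respect to $\tilde W$, and $L$ is one with respect to $W^2$. As long as $b_1=1$, therefore, $X$ is a wealth process and $Y$ has the form $zZ_\nu$.

Let $\tau$ be the first time $t$ at which either $|\tilde W(t)|=1$, or $t=t_{n+1}$ for an $n$ with $a_n=n^2$ or $c_n=n^{-2}$. Since $Q(c_n=e)\le1/e$, we have $\tau<t_\infty$ a.s. We set $b_1=1$ on $[0,\tau]$.

The product $XL$ is a bounded $Q$-martingale on each $[0,t_n]$, and $X(t_n)=x_n$ on $\{\tau>t_n\}$. Hence

$$x-x_n\le E^Q\big[X(\tau)L(\tau)1_{\{\tau\le t_n\}}\big]\le x.$$

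Letting $n\to\infty$, we obtain

$$E[X(\tau)Y(\tau)]=xz. \tag{5.1}$$

Under $dQ_n:=L(t_n)\,dQ$ the process $\tilde W$ is still a Brownian motion. For $j<n$, each of the events $\{a_j=j^2\}$ and $\{c_j=j^{-2}\}$ has $Q_n$-probability at most $j^{-2}$. So, for large $n_0$,

$$E^Q\big[L(\tau)1_{\{\tau\le t_n\}}\big]=Q_n(\tau\le t_n)\le t_\infty+2\sum_{j\ge n_0}j^{-2}\le\frac12.$$

It follows that

$$E[Y(\tau)]\le z/2. \tag{5.2}$$

Define $N\ge n_0$ by $t_N<\tau\le t_{N+1}$. Then $X(\tau)\in[x_{N+1},N^2x_N]$, $zL(\tau)\in[e^N/N^2,e^{N+1}]$, and $|\log Z(\tau)|\le2$. Thus, with absolute constants,

$$\log X(\tau)=-\tfrac12N^2+\iota N\log^2N+O(N),\quad\log Y(\tau)=N+O(\log N),\quad T-\tau=1+O(2^{-N}). \tag{5.3}$$

*Step* 2: *after $\tau$.* On $(\tau,T]$ let $b_1=\vartheta$, where $\vartheta\in[1/2,2]$ is $\mathcal F(\tau)$-measurable and is chosen below. On this interval we redefine $Y$ by $dY=-\vartheta Y\,dW^1$. Put

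$$s:=\vartheta\sqrt{T-\tau},\qquad G:=\frac{W^1(T)-W^1(\tau)}{\sqrt{T-\tau}},\qquad g:=\frac{\log Y(\tau)}s-\frac s2.$$

Then $G$ is standard normal and independent of $\mathcal F(\tau)$, and $Y(T)=e^{-s(G-g)}$. The price at time $\tau$ of $1_{\{G>g\}}$ is $I:=\bar\Phi(g+s)$. For large $n_0$ it is continuous and strictly increasing in $\vartheta$, and by (5.3),

$$\log I=-N^2/(2\vartheta^2)+O(N\log N). \tag{5.4}$$

We now choose $\vartheta$, together with $\mathcal F(\tau)$-measurable $\gamma>0$ and $g_1\in(g,\infty]$, so that

$$\gamma\,\big[\bar\Phi(g+s)-\bar\Phi(g_1+s)\big]=X(\tau). \tag{5.5}$$

For large $n_0$, (5.3) and (5.4) allow the following choices.

- In case (a), take $\gamma=1$ and $g_1=\infty$. Then (5.5) has a unique solution $\vartheta\in(1-\varepsilon,1+\varepsilon)$.
- In cases (b) and (c), take $\vartheta=1$, $g_1=\infty$, and $\gamma=X(\tau)/I$. Then $\log\gamma=\iota N\log^2N+O(N\log N)$, which has the sign of $\iota$.
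- In case (d), take $\vartheta=\gamma=1$. Since $X(\tau)<I$, equation (5.5) determines $g_1$.

After $\tau$, let $X$ be the wealth process that replicates $\gamma1_{\{g<G<g_1\}}$ by trading the first stock; by (5.5) it starts from $X(\tau)$. Define

$$C:=\gamma1_{\{g<G<g_1\}}+1_{\{G\le g\}}.$$

This claim has the required form in each case. For the moment condition in (b) and (c), note that $P(G>g\,|\,\mathcal F(\tau))\le e^{-N^2/3}$. So for $0<\alpha<2$,

$$E\exp(|\log C|^\alpha)\le1+\sup_{n\ge n_0}\exp\big((2n\log^2n)^\alpha-n^2/3\big)<\infty.$$

In particular $C$ is integrable.

*Step* 3: *optimality.* We have $X(T)=C$ on $\{Y(T)<1\}$ and $X(T)=0$ elsewhere, so (3.1) is an equality at $(C,X(T),Y(T))$. By (5.5) and (5.1), $E[X(T)Y(T)]=xz$. Hence $X$ is optimal, by (3.2). Its expected loss is $P(G\le g)>0$, so $x<C(0)$.

*Step* 4: *nonexistence.* Suppose that $P_\mu$ is least favorable, with $(z_1,\mu)$ dual optimal. Then $Y_1:=z_1Z_\mu$ is a martingale. By (3.3), applied to $X$ and $Y_1$,

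$$Y_1(T)\le1\ \text{ on }\{g<G<g_1\},\qquad Y_1(T)\ge1\ \text{ on }\{G\le g\}.$$

Under $P_\mu$ the process $W^1+\int b_1\,dt$ is a Brownian motion, so $G$ has law $\mathcal N(-s,1)$ given $\mathcal F(\tau)$. Equivalently,

$$E\big[Y_1(T)\,\big|\,\mathcal F(\tau),G\big]=Y_1(\tau)\,e^{-sG-s^2/2}=\frac{Y_1(\tau)}{Y(\tau)}\,e^{-s(G-g)}.$$

The right-hand side is thus at most 1 for $G$ just above $g$, and at least 1 for $G$ below $g$. Since $G$ has a positive conditional density, $Y_1(\tau)=Y(\tau)$.

Now (3.4) and (5.1) give $xz_1=E[X(\tau)Y_1(\tau)]=xz$. On the other hand, the martingale property and (5.2) give $z_1=E[Y(\tau)]\le z/2$. This is a contradiction. □

*Remark* 5.2. In cases (a), (b), and (d) the claim is bounded, so the hypotheses of [C00] hold. The enlargement of the dual domain made there is therefore necessary. The drift in case (a) depends on the whole path. We do not know whether a least favorable measure exists in general when the Sharpe ratio is a smooth nonconstant function of a Markov factor.
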